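\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\GL}{\operatorname{GL}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\imi}{\mathbf{i}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mcQ}{\mathcal{Q}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\defn}[1]{\emph{#1}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{Limit shapes for skew Howe duality without saddle points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
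We give a short, self-contained proof of the limit shape theorem of Betea, Nazarov and Scrimshaw for dual Schur measures on partitions in an $n\times k$ rectangle, with $k/n\to c\in(0,\infty)$ and parameters sampled from two nonnegative functions $f$ and $g$, neither identically zero. We show that:
1) for piecewise Lipschitz $f,g$, the rescaled profile converges uniformly in probability to an explicit curve; and
2) for Lipschitz $f,g$, this curve is supported on a single explicit interval.
A residue computation gives the Laplace transform of the limit as a contour integral, and one integration by parts inverts it. No correlation kernel or steepest descent is used. Local and edge fluctuations are not treated.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

\paragraph{Motivation.}
Large random Young diagrams often concentrate near a deterministic curve, as Vershik--Kerov and Logan--Shepp found for the Plancherel measure (see~\cite[Ch.~1]{Romik}). Betea, Nazarov and Scrimshaw~\cite[Thm.~1.1]{BNS} obtained such a limit shape for the measures arising from skew Howe duality, with parameters described by two functions. Their argument, worked out in full with Nikitin in~\cite{BNNS}, passes through the local statistics. One writes Okounkov's correlation kernel~\cite{Ok01} as a double contour integral, finds its limit by steepest descent in the bulk and in the frozen regions, and then deduces the convergence of the profile.

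Here we reach the limit shape directly. The only facts we need about Schur polynomials are their definition as a ratio of determinants and the dual Cauchy identity.

\paragraph{Combinatorial description.}
Let $X=(x_1,\dots,x_n)$ and $Y=(y_1,\dots,y_k)$ be nonnegative. The character of the $\GL_n\times\GL_k$ module $\bigwedge(\CC^n\boxtimes\CC^k)$ is given by the dual Cauchy identity~\cite[I.(4.3$'$)]{Mac}
\begin{equation}\label{eq:cauchy}
\sum_{\lambda}s_\lambda(X)\,s_{\lambda'}(Y)=\Pi(X):=\prod_{i=1}^n\prod_{j=1}^k(1+x_iy_j),
\end{equation}
where $\lambda$ has at most $n$ rows and $k$ columns. The \defn{dual Schur measure} is $\mu_{n,k}(\lambda|X,Y)=s_\lambda(X)s_{\lambda'}(Y)/\Pi(X)$. For $\lambda$ drawn from it, let $\rho_n$ be the indicator function of
\[
\bigcup_{i\ge1}\Bigl[\frac{\lambda_i-i}{n},\frac{\lambda_i-i+1}{n}\Bigr),
\qquad\text{and put}\qquad
\Omega_n(u)=1+\int_{-1}^u\bigl(1-2\rho_n(t)\bigr)\,\dd t .
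\]
Thus $\rho_n$ is the rescaled Maya diagram of $\lambda$, and $\Omega_n$ is its rescaled \defn{profile} in Russian notation.

\paragraph{Main results.}
Throughout, $n,k\to\infty$ with $k/n\to c\in(0,\infty)$, and
\[
x_i=f(i/n),\qquad y_j=g(j/k),\qquad f,g\colon[0,1]\to[0,\infty).
\]
We assume that neither $f$ nor $g$ is identically zero, since otherwise $\lambda=\emptyset$. We also assume that both are \defn{piecewise Lipschitz}: $[0,1]$ splits into finitely many intervals of positive length on each of which they are Lipschitz. Smooth functions and step functions are examples. Set
\begin{equation}\label{eq:T}
T(z)=\int_0^1\Bigl(\frac{f(s)z}{1-f(s)z}+c\,\frac{g(s)}{z+g(s)}\Bigr)\,\dd s .
\end{equation}
This function is holomorphic on the Riemann sphere outside the \defn{cuts} $J_f$ and $J_g$, which are the closures of $\{1/f(s): f(s)>0\}$ and $\{-g(s): g(s)>0\}$.

\begin{thm}[Limit shape]\label{thm:shape}
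Let $f,g$ be piecewise Lipschitz and not identically zero, and let $\rho\colon\RR\to[0,1]$ be given by~\eqref{eq:rho} below. Then
\[
\sup_{u\in\RR}\abs{\Omega_n(u)-\Omega(u)}\to0\ \text{ in probability},\qquad\text{where}\quad
\Omega(u)=1+\int_{-1}^u\bigl(1-2\rho(t)\bigr)\,\dd t .
\]
For real $t$, the equation $T(z)=t$ has at most one root $z(t)$ with $\Im z(t)>0$. If this root exists, then $\rho(t)=\frac1\pi\arg z(t)$. Otherwise $\rho(t)\in\{0,1\}$.
\end{thm}

\begin{thm}[Support]\label{thm:support}
Suppose in addition that $f,g$ are Lipschitz on all of $[0,1]$. Then $T$ has exactly two critical points in $\RR\cup\{\infty\}$ outside the cuts: a point $z_+\in(-\min g,1/\max f)$ and a point $z_-$ outside this interval. The numbers $x_\pm=T(z_\pm)$ satisfy $-1\le x_-<x_+\le c$, and
\[
0<\rho(t)<1\iff x_-<t<x_+ .
\]
On $(x_+,c)$ we have $\rho=0$ if $z_+>0$ and $\rho=1$ if $z_+<0$. On $(-1,x_-)$ the same rule holds with $z_-$. The first interval is empty if $z_+=0$, and the second is empty if $z_-=\infty$.
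\end{thm}

So $\Omega$ is $1$-Lipschitz, and for Lipschitz $f,g$ it is a straight line of slope $\pm1$ on each of $[-1,x_-]$ and $[x_+,c]$. Together the two theorems contain~\cite[Thm.~1.1]{BNS}, with the same $\Omega$ and $x_\pm$. That theorem asserts pointwise convergence for smooth $f,g$, and it assumes the existence of $z_\pm$, which we prove. We do not reprove the sine kernel limit or the two theorems on edge fluctuations in~\cite{BNS}, and we do not use them.

The proof has two steps. In Section~\ref{sec:moments} we show that
\[
\int_\RR pe^{pt}\rho_n(t)\,\dd t\longrightarrow\oint e^{pT(z)}\frac{\dd z}{2\pi\imi z}\qquad(p>0).
\]
In Section~\ref{sec:shape} we observe that $\Im T$ changes sign at most once on each half circle $\abs z=r$, $\Im z>0$. This produces a curve from $0$ to $\infty$ on which $T$ is real and monotone. Moving the contour onto it and integrating by parts turns the right side into $\int pe^{pt}\rho(t)\,\dd t$, in the bulk and the frozen regions at once. Section~\ref{sec:support} finds where the curve meets the real axis.

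\paragraph{Connections to earlier work.}
The first step is a simple case of a known method. The operator we use is essentially Macdonald's~\cite[VI.3]{Mac}, and its use for computing expectations is due to Borodin and Corwin~\cite{BC}. Ahn~\cite{Ahn} derived limit shapes of plane partitions by this method. Li and Vuleti\'c~\cite{LV} treated processes that involve dual partitions, with periodic $q$-volume weights, and obtained a contour integral of the same type as ours. Zografos~\cite{Zog} proved a law of large numbers for the moments of dual Schur measures with inhomogeneous random parameters, using the differential operators of Bufetov and Gorin~\cite{BG}.

What we add is the second step, which recovers the density without counting roots and without Stieltjes inversion. It has two precedents. For Schur measures with complex conjugate specializations, Okounkov~\cite{Ok03} describes the limit shape through the values of a real function on the unit circle, and our curve takes the place of that circle. Writing such a curve as a graph is an idea from Biane's work on free convolution~\cite{Biane}, which Zhong~\cite{Zhong} adapted to polar coordinates. The uniform convergence and the uniqueness of $z(t)$ appear in~\cite[Thm.~1.2, Cor.~1.4]{BNNS} for piecewise $C^1$ functions with $f>0$.

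%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A difference operator and finite-size moments}\label{sec:moments}

Fix $p>0$, put $q=e^{p/n}$, and consider the random variable
\[
M_n=\int_\RR pe^{pt}\rho_n(t)\,\dd t=(q-1)\sum_{i\ge1}q^{\lambda_i-i}
=q^{-n}\Bigl(1+(q-1)\sum_{i=1}^nq^{\lambda_i+n-i}\Bigr).
\]
Let $S_i$ be the substitution $x_i\mapsto qx_i$, let $V=\prod_{i<l}(x_i-x_l)$, and define
\begin{equation}\label{eq:Q}
\mcQ=q^{-n}\Bigl(1+(q-1)V^{-1}\sum_{i=1}^nS_iV\Bigr)
=q^{-n}\Bigl(1+(q-1)\sum_{i=1}^n\prod_{l\ne i}\frac{qx_i-x_l}{x_i-x_l}\,S_i\Bigr).
\end{equation}
Each monomial of $Vs_\lambda=\det(x_i^{\lambda_l+n-l})$ is an eigenvector of $\sum_iS_i$ with eigenvalue $\sum_lq^{\lambda_l+n-l}$. Hence $\mcQ s_\lambda=M_n(\lambda)s_\lambda$, and~\eqref{eq:cauchy} gives
\[
\EE M_n=\mcQ\Pi/\Pi,\qquad \EE M_n^2=\mcQ^2\Pi/\Pi .
\]

Fix $K>\max(\sup f,\sup g)$. Let $C_1$ and $C_2$ be the counterclockwise circles with diameters $[-2K,\frac1{3K}]$ and $[-3K,\frac1{2K}]$. Both have $[-K,0]$ inside and $[1/K,\infty]$ outside. We take $n$ so large that all $qx_i<K$ and that the circles $q^{\pm1}C_1$ lie inside $C_2$.

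\begin{prop}\label{prop:moments}
With $\displaystyle R(z)=\prod_{i=1}^n\frac{1-x_iz/q}{1-x_iz}\prod_{j=1}^k\frac{z+qy_j}{z+y_j}$, we have
\[
\EE M_n=\oint_{C_1}R(z)\frac{\dd z}{2\pi\imi z},\qquad
\EE M_n^2=\oint_{C_1}\oint_{C_2}R(z)R(w)\frac{(w-z)^2}{(w-qz)(w-z/q)}\frac{\dd w}{2\pi\imi w}\frac{\dd z}{2\pi\imi z}.
\]
\end{prop}

\begin{proof}
Let $C$ be $C_1$ or $C_2$. Let $h$ be a rational function such that $h(1/z)$ and $h(q/z)$ are holomorphic on and outside $C$, including at $\infty$, and $h(1/z)$ has no zeros there. For distinct $x_i\in(0,K)$,
\begin{equation}\label{eq:residue}
\mcQ\prod_{i}h(x_i)=\prod_ih(x_i)\cdot\oint_C\frac{h(q/z)}{h(1/z)}\prod_i\frac{1-x_iz/q}{1-x_iz}\,\frac{\dd z}{2\pi\imi z}.
\end{equation}
To see this, evaluate the integral by the residues outside $C$. The pole at $\infty$ contributes $q^{-n}$, and the pole at $1/x_i$ contributes
\[
q^{-n}(q-1)\,\frac{h(qx_i)}{h(x_i)}\prod_{l\ne i}\frac{qx_i-x_l}{x_i-x_l}.
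\]
These are the terms of~\eqref{eq:Q}.

By continuity it suffices to prove the proposition when the $2n$ numbers $x_i$, $qx_i$ are distinct. Taking $h(x)=\prod_j(1+xy_j)$ and $C=C_1$ in~\eqref{eq:residue} gives the first formula. On the right side of~\eqref{eq:residue}, the dependence on $X$ is through $\prod_ih_z(x_i)$, where $h_z(x)=h(x)\frac{1-xz/q}{1-xz}$. So we can apply $\mcQ$ again under the integral sign, using~\eqref{eq:residue} for $h_z$ and $C_2$. This is allowed because $z$, $qz$ and $z/q$ lie inside $C_2$. The second formula follows, since
\[
\frac{h_z(q/w)}{h_z(1/w)}=\frac{h(q/w)}{h(1/w)}\cdot\frac{(w-z)^2}{(w-qz)(w-z/q)}.\qedhere
\]
\end{proof}

\begin{cor}\label{cor:lln}
For each $p>0$, $M_n$ converges in probability to $\displaystyle I(p):=\oint_{C_1}e^{pT(z)}\frac{\dd z}{2\pi\imi z}$.
\end{cor}

\begin{proof}
The factors of $R(z)$ are $1+(1-q^{-1})\frac{x_iz}{1-x_iz}$ and $1+(q-1)\frac{y_j}{z+y_j}$, and the fractions are uniformly bounded on $C_1\cup C_2$. Therefore, uniformly on both circles,
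\[
R(z)=\exp\Bigl(\frac pn\sum_{i=1}^n\frac{x_iz}{1-x_iz}+\frac pn\sum_{j=1}^k\frac{y_j}{z+y_j}+O(1/n)\Bigr).
\]
The sums are Riemann sums for~\eqref{eq:T}, so $R\to e^{pT}$ boundedly. As $C_1$ and $C_2$ are disjoint, the factor coupling $z$ and $w$ in Proposition~\ref{prop:moments} tends to $1$ uniformly. By Cauchy's theorem $C_2$ may replace $C_1$ in $I(p)$. Thus $\EE M_n\to I(p)$ and $\EE M_n^2\to I(p)^2$, and Chebyshev's inequality applies.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Asymptotics for the limit shape}\label{sec:shape}

It remains to write $I(p)$ as a Laplace transform. For $z\ne0$ with $\Im z\ge0$, put
\[
A(z)=\int_0^1\frac{f(s)\,\dd s}{\abs{1-f(s)z}^2},\qquad
B(z)=c\int_0^1\frac{g(s)\,\dd s}{\abs{z+g(s)}^2},\qquad D=A-B .
\]
Outside the cuts, \eqref{eq:T} gives
\begin{equation}\label{eq:basic}
\Im T(z)=D(z)\Im z,\qquad\abs{T'}\le A+B,\qquad T'(z)=D(z)\ \text{ for real }z.
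\end{equation}
If $z\in J_f$, then $\abs{f(s)-1/z}=O(\abs{s-s_0})$ on an interval that ends at some point $s_0$, because $f$ is piecewise Lipschitz. So $D=+\infty$ on $J_f$, and in the same way $D=-\infty$ on $J_g$.

Now write $z=re^{\imi\varphi}$ and let $\varphi$ increase from $0$ to $\pi$. The point $z$ moves away from every positive number and towards every negative number. So $A$ decreases and $B$ increases, and $\partial_\varphi D<0$ for $0<\varphi<\pi$. By monotone convergence, $D$ tends to its (possibly infinite) values at $\varphi=0,\pi$. We can therefore define
\[
\theta(r)=\begin{cases}0&\text{if }D(r)\le0,\\ \pi&\text{if }D(-r)\ge0,\\ \text{the unique zero of }\varphi\mapsto D(re^{\imi\varphi})&\text{otherwise,}\end{cases}
\qquad\gamma(r)=re^{\imi\theta(r)} .
\]
For $0<\varphi<\pi$, the number $D(re^{\imi\varphi})$ has the sign of $\theta(r)-\varphi$. The conditions $\theta(r)>\varphi$ and $\theta(r)<\varphi$ are thus open in $r$, so $\theta$ is continuous. The curve $\gamma$ avoids the cuts, by the values of $D$ there. By~\eqref{eq:basic}, $T$ is real on $\gamma$ and at no other point with $\Im z>0$.

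For small $\delta>0$, let $\Gamma_0$ be the arc of $\abs z=\delta$ from $\delta$ to $\gamma(\delta)$. Let $\Gamma_\infty$ be the arc of $\abs z=1/\delta$ from $\gamma(1/\delta)$ to $-1/\delta$. Both arcs are taken in $\Im z\ge0$, and either may be a single point. Inside $\Gamma_0$ we have $B<A$, so $\abs{T'}\le2A=O(1)$. Inside $\Gamma_\infty$ we have $A<B$, so $\abs{T'}\le2B=O(\delta^2)$. Hence
\begin{equation}\label{eq:arcs}
\int_{\Gamma_0\cup\Gamma_\infty}\abs{T'(z)}\,\abs{\dd z}=O(\delta).
\end{equation}
Let $a$ be the Lebesgue measure of $\{f>0\}$, and let $b$ be $c$ times that of $\{g>0\}$. By dominated convergence, $T(\delta)\to b$ and $T(-1/\delta)\to-a$ as $\delta\to0$.

\begin{lem}\label{lem:curve}
The curve $\gamma$ is piecewise smooth on compact subintervals of $(0,\infty)$, and $\tau(r):=T(\gamma(r))$ is a decreasing bijection from $(0,\infty)$ onto $(-a,b)$.
\end{lem}

\begin{proof}
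Since $T$ is not constant, its critical points are isolated. Near each of them the set $\{\Im T=0\}$ is a finite union of analytic arcs, which the simple curve $\gamma$ must follow. At any other point $z=\gamma(r)$ we claim that
\[
\partial_\varphi\Im T=\Re\bigl(zT'(z)\bigr)<0 .
\]
If $z$ is not real, then $D(z)=0$, and the left side is $\Im z\cdot\partial_\varphi D<0$. If $z$ is real, then $zT'(z)=zD(z)$, which is nonzero, and is nonpositive by the definition of $\theta$. This proves the claim. By the implicit function theorem $\theta$ is smooth near $r$. The chain rule gives $1/r+\imi\theta'(r)=\tau'(r)/(zT'(z))$, and taking real parts shows that $\tau'(r)<0$.

So the continuous function $\tau$ is strictly decreasing. By~\eqref{eq:arcs} its limits at $0$ and $\infty$ are $b$ and $-a$.
\end{proof}

The limit density is
\begin{equation}\label{eq:rho}
\rho(t)=\begin{cases}1&\text{if }t\le-a,\\ \frac1\pi\,\theta\bigl(\tau^{-1}(t)\bigr)&\text{if }-a<t<b,\\ 0&\text{if }t\ge b.\end{cases}
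\end{equation}

\begin{prop}\label{prop:laplace}
For each $p>0$ we have $I(p)=\int_\RR pe^{pt}\rho(t)\,\dd t$.
\end{prop}

\begin{proof}
Let $\Gamma$ be the path from $\delta$ to $-1/\delta$ formed by $\Gamma_0$, $\gamma|_{[\delta,1/\delta]}$ and $\Gamma_\infty$. It lies in $\Im z\ge0$ and avoids $0$ and the cuts. So we can deform the upper half of $C_1$ to $\Gamma$, and the lower half to the mirror image of $\Gamma$. Use $T(\bar z)=\overline{T(z)}$ and then integrate by parts, with $0\le\Im\log z\le\pi$:
\[
I(p)=\frac1\pi\Im\int_\Gamma e^{pT(z)}\frac{\dd z}{z}
=e^{pT(-1/\delta)}-\frac1\pi\Im\int_\Gamma\log z\;\dd\bigl(e^{pT(z)}\bigr).
\]
By~\eqref{eq:arcs}, $T$ is bounded on the two arcs, and they contribute $O(\delta\abs{\log\delta})$. Along $\gamma$, the variable $t=T(z)$ is real and decreasing, and $\Im\log z=\pi\rho(t)$. Therefore
\[
I(p)=e^{pT(-1/\delta)}+\int_{\tau(1/\delta)}^{\tau(\delta)}pe^{pt}\rho(t)\,\dd t+O(\delta\abs{\log\delta}).
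\]
Let $\delta\to0$, and note that $e^{-pa}=\int_{-\infty}^{-a}pe^{pt}\,\dd t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
For large $n$, the function $\rho_n-\rho$ vanishes outside $[-1,c+1]$ and has modulus at most $1$. By Corollary~\ref{cor:lln} and Proposition~\ref{prop:laplace},
\[
\int\psi(t)\bigl(\rho_n(t)-\rho(t)\bigr)\,\dd t\to0\quad\text{in probability}
\]
for $\psi(t)=e^{pt}$, $p=1,2,\dots$. These functions span a dense subspace of $L^1[-1,c+1]$ by the Weierstrass theorem, so the same holds for every $\psi\in L^1[-1,c+1]$. Taking the indicator of $[-1,u]$ gives $\Omega_n(u)\to\Omega(u)$ in probability. The difference $\Omega_n-\Omega$ is $2$-Lipschitz and is constant on each side of $[-1,c+1]$. Convergence on a fine finite grid therefore gives uniform convergence.

Finally, a root of $T(z)=t$ with $\Im z>0$ lies on $\gamma$, so it equals $\gamma(\tau^{-1}(t))$. The last assertions of the theorem now follow from~\eqref{eq:rho}.
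\end{proof}

\begin{ex}[Constant parameters]
Let $f\equiv\alpha>0$ and $g\equiv1$. The nonreal part of $\gamma$ lies on the circle or line $\alpha\abs{z+1}^2=c\abs{1-\alpha z}^2$. The equation $T(z)=t$ reads
\[
\alpha(1+t)z^2-\bigl(\alpha(c-1)+t(1-\alpha)\bigr)z+c-t=0 .
\]
Its roots are nonreal for $t$ strictly between the two numbers $x_\pm=\frac{\alpha(c-1)\pm2\sqrt{\alpha c}}{\alpha+1}$, and there
\[
\rho(t)=\frac1\pi\arccos\frac{\alpha(c-1)+t(1-\alpha)}{2\sqrt{\alpha(c-t)(1+t)}},
\]
in agreement with~\cite[Sec.~3]{BNS}.
\end{ex}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Boundary of the support}\label{sec:support}

In this section $f$ and $g$ are Lipschitz on $[0,1]$, unless stated otherwise. Each cut is then connected, and the complement of the cuts in $\RR\cup\{\infty\}$ consists of two disjoint gaps,
\[
G_+=(-\min g,\,1/\max f),\qquad G_-=\{1/w:\ -1/\max g<w<\min f\}.
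\]

\begin{proof}[Proof of Theorem~\ref{thm:support}]
For $z\in G_+$ and for $1/w\in G_-$, respectively, we have
\[
T'(z)=\int_0^1\Bigl(\frac{f}{(1-fz)^2}-\frac{cg}{(z+g)^2}\Bigr)\dd s,\qquad
-\frac{\dd}{\dd w}T(1/w)=\int_0^1\Bigl(\frac{f}{(w-f)^2}-\frac{cg}{(1+gw)^2}\Bigr)\dd s .
\]
The first expression is strictly increasing in $z$ and the second in $w$. Each runs from $-\infty$ to $+\infty$, by monotone convergence. At a nonzero endpoint, this is the divergence of $D$ on the cuts. At an endpoint equal to $0$, it is the fact that $\int_{\{v>0\}}\dd s/v=\infty$ for a Lipschitz function $v\ge0$ that vanishes somewhere but not everywhere. So $T$ has exactly one critical point $z_\pm$ in $G_\pm$.

Recall that a real number $z\neq0$ lies on $\gamma$ exactly when $zD(z)\le0$. This never happens on the cuts. In the gaps, $D$ has the sign of the expressions above, namely that of $z-z_+$ on $G_+$ and that of $1/z-1/z_-$ on $G_-$. So the real points of $\gamma$ form the two sets
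\[
\{uz_+:0<u\le1\}\subset G_+,\qquad\{uz_-:u\ge1\}\subset G_- ,
\]
where the first is omitted if $z_+=0$ and the second if $z_-=\infty$. These sets are disjoint and $\gamma$ meets each circle $\abs z=r$ once, so $\abs{z_+}<\abs{z_-}$. Thus $0<\theta(r)<\pi$ exactly when $\abs{z_+}<r<\abs{z_-}$.

By Lemma~\ref{lem:curve}, $\tau$ maps this interval onto $(x_-,x_+)\subseteq(-1,c)$. This includes the extreme cases: if $z_+=0$ then $\min g>0$ and $T(0)=b=c$, and if $z_-=\infty$ then $\min f>0$ and $T(\infty)=-a=-1$.

By~\eqref{eq:rho}, $\rho=\frac1\pi\arg z_+$ on $(x_+,b)$ and $\rho=\frac1\pi\arg z_-$ on $(-a,x_-)$. If $b<c$, then $\min g=0$, so $z_+>0$, which agrees with $\rho=0$ on $[b,c)$. If $a<1$, then $\min f=0$, so $z_-<0$, which agrees with $\rho=1$ on $(-1,-a]$.
\end{proof}

\begin{rem}
If $f,g$ are only piecewise Lipschitz, the set $\{0<\rho<1\}$ can have several components, as in~\cite{BNNS}. Each of their endpoints in $(-a,b)$ is still the value of $T$ at a real critical point. Indeed, near any other real point outside the cuts, $\Im T$ vanishes only on the real axis, so $\gamma$ cannot leave the axis there.
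\end{rem}

The same description tells us when the support reaches the corner of the rectangle, which is the critical case of~\cite{BNS}. The following is~\cite[Conj.~1.8]{BNNS} for Lipschitz $f,g$.

\begin{cor}
Let $f,g$ be Lipschitz and not identically zero. The following are equivalent:
\emph{(1)}~$x_+=c$;
\emph{(2)}~$z_+=0$;
\emph{(3)}~the left derivative of $\Omega$ at $x_+$ is $0$;
\emph{(4)}~$\int_0^1f\,\dd s=c\int_0^1\dd s/g$.
\end{cor}

\begin{proof}
Each of (2) and (4) forces $\min g>0$, and then both say that $T'(0)=0$. In that case $x_+=T(0)=c$, and
\[
D(re^{\imi\varphi})=2r\cos\varphi\int_0^1\bigl(f^2+cg^{-2}\bigr)\dd s+O(r^2).
\]
So $\theta(r)\to\pi/2$ as $r\to0$. Hence $\rho(t)\to\frac12$ as $t\uparrow c$, which gives (3). If instead $z_+\ne0$, then $x_+=\tau(\abs{z_+})<b\le c$, and $\rho$ is continuous at $x_+$ with value $0$ or $1$. So (1) and (3) both fail.
\end{proof}

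\end{document}
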